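\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\L}{\Lambda}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{basicass}{Basic Assumptions}
\newtheorem*{conditionS}{Condition (S)}
\newtheorem*{conditionH}{Growth Condition (H$_B^{\delta}(\chi)$)}
\numberwithin{equation}{section}

\begin{document}
\title{A direct proof of uniform boundedness for the optimal controls
of a discontinuous, non--convex Bolza problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bettiol and Mariconda obtained a uniform $L^\infty$ bound for the optimal
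controls of the Bolza problem
\[\min\int_t^T\L(s,y(s),u(s))\,ds+g(y(T)),\qquad y'=b(y)u,\quad y(t)=x,\]
with state and control constraints, when $\L$ is locally Lipschitz in $s$,
merely Borel in $(y,u)$, and obeys a slow growth condition of Clarke's type.
Their proof rests on a Du Bois-Reymond condition drawn from nonsmooth optimal
control theory. We give a short proof that compares the minimizer with one
family of reparametrizations of itself. Besides basic real analysis, it uses
only the measurable selection theorem. For extended valued Lagrangians no
lower semicontinuity is needed. In that case the Lipschitz condition in time
must be understood to preserve the finiteness of $\L$; an example shows that
the result is false otherwise.
\end{abstract}

\section{Introduction}
Minimizers of one-dimensional variational problems need not be Lipschitz,
even for polynomial Lagrangians that are convex and superlinear in the
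velocity (Ball -- Mizel \cite{BallMizel}). For autonomous problems, on the
other hand, superlinearity and a local bound are enough: see Ambrosio --
Ascenzi -- Buttazzo \cite{AAB} and, without convexity, Dal Maso -- Frankowska
\cite{DMF}. Clarke \cite{Clarke} treated nonautonomous Lagrangians under a
Lipschitz condition in time, called (S) below, and replaced superlinearity by
a weaker condition, called (H), which admits $\sqrt{1+|u|^2}$.

Under conditions of these two types, Bettiol -- Mariconda
\cite[Theorem 4.1]{BM} bound the optimal controls of a discontinuous,
non--convex Bolza problem, uniformly in the initial data. (We refer throughout
to the arXiv version of \cite{BM}.) The difficult part of their proof is
imported from \cite[Theorem 3.1]{BMcontrol}: along a local minimizer
$(y_*,u_*)$, the convex subdifferential at $\mu=1$ of
\[0<\mu\mapsto\mu\L\big(s,y_*(s),u_*(s)/\mu\big)\]
is nonempty for a.e. $s$ and has an absolutely continuous selection. Such
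Du Bois-Reymond conditions are obtained by applying general necessary
conditions, like the nonsmooth maximum principle, to an auxiliary problem for
the change of time; see \cite{BMjde} and the account in \cite{BMlincei}.

Here we prove the theorem directly. We speed the minimizer up on a small set,
saving a time $h$, and slow it down on another, losing the same time. The cost
of the new speeds is measured by two chord slopes of the above map, and the
cost of the shift in time by Condition (S). Dividing by $h$ gives an inequality
between chord slopes at any two times outside a null set
(Lemma~\ref{lemma:main}). At equal times it says that the subdifferential is
nonempty. At distinct times it says that a large value of the control is
incompatible with (H). No maximum principle, adjoint arc or generalized
gradient appears, and one argument covers both real and extended valued
Lagrangians.

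The proof owes the following ideas to earlier work.
\begin{itemize}
\item The closest argument is that of Dal Maso -- Frankowska
\cite[Lemmas 2.3, 2.4 and 2.6]{DMF}, which builds on \cite{AAB} and concerns
global minimizers of autonomous, real valued Lagrangians. They convexify in
$\mu$, prove a relaxation lemma by Lyapunov's theorem, and then compare left
and right slopes by measurable selection and variations of small amplitude.
We borrow this comparison, but use variations of small \emph{support}, in the
manner of the classical needle variations, and localize it to subintervals.
This removes the convexification and the relaxation lemma, and accommodates
the dependence on time.
\item Slowing down on one set and recovering the delay on another is the
method of Cellina -- Ferriero \cite{CF}. Mariconda \cite{MTrans} combined it
with (S) and (H), for Lagrangians that are radially convex or partially
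differentiable in the control.
\item The density argument for the $W^{1,1}$ convergence of
reparametrizations is standard; compare \cite[Lemma 4.3]{MGap}.
\end{itemize}

For real valued $\L$, Theorem~\ref{th:main} is the full statement of
\cite[Theorem 4.1]{BM}. For extended valued $\L$ there are two differences.
We drop the lower semicontinuity assumption, and we require that finiteness of
$\L$ persist under small shifts in time. The latter is automatic if the
effective domain does not depend on time, as is assumed for instance in
\cite{MGap}. It is not written in \cite{BM}, but \S~\ref{sect:example} shows
that the statement is false without it.

\section{Preliminaries}
\subsection{Basic setting and notation}
Fix $t_0<T$. For $t\in[t_0,T[$ and $x\in\R^n$, the \textbf{optimal control
problem} is
\begin{equation}
\min J_t(y,u):=\int_t^T\L(s,y(s),u(s))\,ds+g(y(T))\tag{P$_{t,x}$}
\end{equation}
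\textbf{subject to}
\begin{equation}\tag{D}\label{tag:D}
\begin{cases}
y\in W^{1,1}([t,T];\R^n),\quad u:[t,T]\to\R^m\text{ measurable},\\
y'=b(y)u\text{ a.e.},\quad y(t)=x,\\
u(s)\in\mathcal U\text{ a.e.},\quad y([t,T])\subset\mathcal S.
\end{cases}
\end{equation}

\begin{basicass}\mbox{}
\begin{itemize}
\item $\L:[t_0,T]\times\R^n\times\R^m\to\R\cup\{+\infty\}$ is measurable for
the product $\mathcal L\otimes\mathcal B$ of the Lebesgue $\sigma$-algebra in
$s$ and the Borel $\sigma$-algebra in $(y,u)$. Its \textbf{effective domain}
is $\Dom(\L):=\{\L<+\infty\}$.
\item $b$ is a Borel map from $\R^n$ to the $n\times m$ matrices, and
$|b(y)|\le\theta(1+|y|)$ for some $\theta\ge0$.
\item $\mathcal U\subset\R^m$ is a cone:
$\lambda\,\mathcal U\subset\mathcal U$ for all $\lambda>0$. The set
$\mathcal S\subset\R^n$ and the function $g:\R^n\to\R\cup\{+\infty\}$ are
arbitrary.
\item For some $\alpha>0$ and $d\ge0$,
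\begin{equation}\label{tag:lin}
\L(s,y,u)\ge\alpha|u|-d\qquad\text{for a.e. $s$ and all }
y\in\R^n,\ u\in\mathcal U.
\end{equation}
\end{itemize}
\end{basicass}

A pair is \textbf{admissible} if it satisfies \eqref{tag:D} and has finite
cost. An admissible pair $(y_*,u_*)$ is \textbf{$W^{1,1}$-weak optimal} if,
for some $\varepsilon>0$, it minimizes $J_t$ among the admissible pairs with
$\|y-y_*\|_1+\|y'-y_*'\|_1\le\varepsilon$.

\subsection{Condition (S)}
\begin{conditionS}
There exist $\kappa,A\ge0$, $\gamma\in L^1([t_0,T])$ and $\varepsilon_*>0$
such that, for a.e. $s$, the inequality
\begin{equation}\label{tag:S}
|\L(s_2,y,u)-\L(s_1,y,u)|\le\big(\kappa\L(s,y,u)+A|u|+\gamma(s)\big)|s_2-s_1|
\end{equation}
holds for all $(s_1,y,u),(s_2,y,u)\in\Dom(\L)$ with
$|s_i-s|\le\varepsilon_*$, $i=1,2$.
\end{conditionS}
For autonomous $\L$ one takes $\kappa=A=0$ and $\gamma=0$.

\subsection{Measurable selections}
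The one result that we quote is the projection and selection theorem of
von Neumann and Aumann; see \cite[Theorems III.22 and III.23]{CV}.

\begin{theorem}[\textbf{Measurable selection}]\label{th:sel}
Let $G\subset[t,T]\times\R$ belong to $\mathcal L\otimes\mathcal B$. Then the
projection of $G$ on $[t,T]$ is Lebesgue measurable, and on it there is a
Lebesgue measurable function whose graph lies in $G$.
\end{theorem}

\section{The growth condition}
\subsection{Subgradients and distance-like functions}
For $\omega=(s,y,u)\in\Dom(\L)$, let $\mathcal P(\omega)$ be the possibly
empty \textbf{convex subdifferential} of $\mu\mapsto\mu\L(s,y,u/\mu)$ at $1$:
\[\mathcal P(\omega):=\{p\in\R:\ \mu\L(s,y,u/\mu)\ge\L(s,y,u)+p(\mu-1)
\ \ \forall\mu>0\}.\]
As in \cite{BM}, the distance $\dist_\chi(\omega,\Dom(\L)^c)$ comes in three
versions. For $\chi=e$ it is the Euclidean distance. For $\chi=u$ it is
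$\inf\{|v-u|:\L(s,y,v)=+\infty\}$. For $\chi=\infty$ it is $+\infty$. We set
$\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

\subsection{Growth Condition (H$_B^\delta(\chi)$)}
Assume (S). For $B\ge0$ and $\delta\in[t_0,T[$, put
\[c_\delta(B):=\frac{B+d(T-\delta)}{\alpha(T-\delta)},\qquad
R:=\frac{B+d(T-t_0)}{\alpha},\]
\[\Phi(B):=\kappa B+AR+\|\gamma\|_1.\]

\begin{conditionH}
For each $K\ge0$ there exist $\overline\nu>0$ and $c>c_\delta(B)$ such that,
for every $\rho>0$,
\begin{equation}\label{tag:H}
\sup_{\substack{|u|\ge\overline\nu\\ p\in\mathcal P(\omega)}}p\ +\ \Phi(B)
\ <\inf_{\substack{|u|<c,\ p\in\mathcal P(\omega)\\
\dist_\chi(\omega,\Dom(\L)^c)\ge\rho}}p.
\end{equation}
On both sides $\omega=(s,y,u)$ runs over the points of $\Dom(\L)$ with
$|y|\le K$ and $u\in\mathcal U$.
\end{conditionH}

\section{Uniform regularity for optimal pairs}
\begin{theorem}[\textbf{Uniform bounds for optimal controls and Lipschitz
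ranks}]\label{th:main}
Let $\delta\in[t_0,T[$, $B,\delta_*\ge0$, $x_*\in\R^n$ and
$\chi\in\{e,u,\infty\}$. Suppose that $\L$ satisfies (S) and
(H$_B^\delta(\chi)$), and let $\overline\nu$ correspond in \eqref{tag:H} to
\[K:=(1+|x_*|+\delta_*)e^{\theta R}-1.\]
Let $t\in[t_0,\delta]$, $|x-x_*|\le\delta_*$, and let $(y_*,u_*)$ be
$W^{1,1}$-weak optimal for (P$_{t,x}$), with
$\int_t^T\L(s,y_*,u_*)\,ds\le B$. If $\L$ is real valued, then
\[\|u_*\|_\infty\le\overline\nu,\qquad\|y_*\|_\infty\le K,\qquad
\|y_*'\|_\infty\le\theta(1+K)\overline\nu.\]
These bounds also hold for extended valued $\L$, provided that:
\begin{enumerate}
\item[(i)] $\{\lambda>0:\L(s,y,\lambda u)<+\infty\}$ is open for each
$(s,y,u)\in\Dom(\L)$;
\item[(ii)] $\dist_\chi((s,y_*(s),u_*(s)),\Dom(\L)^c)>0$ for a.e.
$s\in[t,T]$;
\item[(iii)] for a.e. $s\in[t,T]$, all $\lambda>0$ and all $\sigma\in[t,T]$
with $|\sigma-s|\le\varepsilon_*$,
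\[\L(s,y_*(s),\lambda u_*(s))<+\infty\ \Longrightarrow\
\L(\sigma,y_*(s),\lambda u_*(s))<+\infty.\]
\end{enumerate}
\end{theorem}

\begin{remark}
Conditions (i) and (ii) are assumptions b) and c) of \cite[Theorem 4.1]{BM}.
Assumption a) there, the lower semicontinuity of $\L$ in $(s,u)$, is not
used. Condition (iii) holds whenever $\Dom(\L)$ has the form $[t_0,T]\times D$.
A real valued $\L$ satisfies (i)--(iii), so we treat both cases together.
\end{remark}

Write $I:=[t,T]$ and
\[f(s,\mu):=\mu\L\Big(s,y_*(s),\frac{u_*(s)}\mu\Big),\qquad
k(s):=\kappa f(s,1)+A|u_*(s)|+\gamma(s).\]
Then $f$ is $\mathcal L\otimes\mathcal B$ measurable on
$I\times\,]0,+\infty[$, and $f(\cdot,1)$, $u_*$, $k$ are integrable by
\eqref{tag:lin}. Fix a set $I_0\subset I$ of full measure on which $f(s,1)$ is
finite, $u_*(s)\in\mathcal U$, and the assumptions made for a.e. $s$ hold.
If $s\in I_0$ and $f(s,\mu)<+\infty$, then (iii) allows us to apply
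\eqref{tag:S} with $s_1=s$ and $s_2=\sigma$:
\begin{equation}\label{tag:shift}
\Big|\mu\L\Big(\sigma,y_*(s),\frac{u_*(s)}\mu\Big)-f(s,\mu)\Big|
\le\big(\kappa f(s,\mu)+A|u_*(s)|+\mu\gamma(s)\big)|\sigma-s|
\end{equation}
for $\sigma\in I$ with $|\sigma-s|\le\varepsilon_*$. In particular the factor
of $|\sigma-s|$ is nonnegative, and so is $k$ on $I_0$.

For $s\in I_0$ define the extreme \textbf{chord slopes}
\[p_-(s):=\sup_{0<\mu<1}\frac{f(s,\mu)-f(s,1)}{\mu-1},\qquad
p_+(s):=\inf_{\mu>1}\frac{f(s,\mu)-f(s,1)}{\mu-1}.\]
By (i), $p_-(s)>-\infty$ and $p_+(s)<+\infty$. By the definition of
$\mathcal P$,
\begin{equation}\label{tag:P}
\mathcal P(s,y_*(s),u_*(s))=\{p\in\R:\ p_-(s)\le p\le p_+(s)\}.
\end{equation}

\begin{lemma}[\textbf{Two-point inequality}]\label{lemma:main}
Let $(y_*,u_*)$ be $W^{1,1}$-weak optimal, and assume (S), (i) and (iii).
There is a set $I_1\subset I_0$ of full measure such that
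\begin{equation}\label{tag:two}
p_-(\tau)\le p_+(s)+\Big|\int_\tau^sk\Big|\qquad\text{for all }\tau,s\in I_1.
\end{equation}
\end{lemma}

\begin{proof}
For $q\in\R$ let
\[G_q:=\{(s,\mu)\in I_0\times\,]0,+\infty[\ :\ f(s,\mu)<f(s,1)+q(\mu-1)\}.\]
The sets $\{p_->q\}$ and $\{p_+<q\}$ are the projections of
$G_q\cap\{\mu<1\}$ and $G_q\cap\{\mu>1\}$, so they are measurable by
Theorem~\ref{th:sel}.

\smallskip\noindent
\emph{Claim: Let $q,r\in\R$ and let $\Delta\subset I$ be an interval. If
$E:=\Delta\cap\{p_->q\}$ and $F:=\Delta\cap\{p_+<r\}$ have positive measure,
then $q\le r+\int_\Delta k$.}

\smallskip
The claim implies the lemma. Indeed, as $q,r$ run over the rationals and
$\Delta$ over the traces on $I$ of intervals with rational endpoints, we get
countably many sets $E$ and $F$. Remove from $I_0$ those that are null, and
call the rest $I_1$. Given $\tau,s\in I_1$, take such $q,r,\Delta$ with
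$q<p_-(\tau)$, $r>p_+(s)$ and $\tau,s\in\Delta$. Then $\tau\in E$ and
$s\in F$, so neither set is null and the claim applies. Letting
$q\uparrow p_-(\tau)$, $r\downarrow p_+(s)$ and $\Delta$ shrink to the segment
joining $\tau$ and $s$ gives \eqref{tag:two}. We now prove the claim.

\smallskip\noindent
\emph{1) The change of time.}
Passing to subsets of positive measure, we may assume that $E$ and $F$ are
disjoint. Theorem~\ref{th:sel} gives a measurable $\overline\mu$ on $E\cup F$
whose graph lies in $G_q\cap\{\mu<1\}$ over $E$ and in $G_r\cap\{\mu>1\}$ over
$F$. Shrinking both sets again, we may assume that
$1/M\le\overline\mu\le M$ for some $M>1$. For small $h>0$, the continuity of
the indefinite integral gives $E_h\subset E$ and $F_h\subset F$ with
\[\int_{E_h}(1-\overline\mu)=\int_{F_h}(\overline\mu-1)=h.\]
Let $\mu_h:=\overline\mu$ on $E_h\cup F_h$ and $\mu_h:=1$ elsewhere, and put
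$\varphi_h(s):=t+\int_t^s\mu_h$. Then $\varphi_h$ is an increasing
bi-Lipschitz map of $I$ onto itself, equal to the identity outside $\Delta$,
and
\begin{equation}\label{tag:close}
|\varphi_h(s)-s|\le h,\qquad\|\mu_h-1\|_1=2h.
\end{equation}
By the definition of $G_q$ and $G_r$, $f(s,\mu_h(s))$ is finite on $I_0$ and
\begin{equation}\label{tag:gain}
\int_\Delta f(s,\mu_h(s))\,ds\le\int_\Delta f(s,1)\,ds+(r-q)h.
\end{equation}

\smallskip\noindent
\emph{2) The competitor.} Set
\[y_h:=y_*\circ\varphi_h^{-1},\qquad u_h:=(u_*/\mu_h)\circ\varphi_h^{-1}.\]
The arc $y_h$ is absolutely continuous and has the same endpoints and range as
$y_*$. The chain rule gives $y_h'=b(y_h)u_h$ a.e., and $\mathcal U$ is a cone,
so $(y_h,u_h)$ satisfies \eqref{tag:D}. The maps
$\mathcal T_hw:=\mu_h\,(w\circ\varphi_h)$ are linear isometries of
$L^1(I;\R^n)$. By \eqref{tag:close}, $\mathcal T_hw\to w$ in $L^1$ as $h\to0$
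for continuous $w$, hence by density for all $w$. Since
$\mathcal T_hy_h'=y_*'$,
\[\|y_h'-y_*'\|_1=\|y_*'-\mathcal T_hy_*'\|_1\to0.\]
As $y_h(t)=y_*(t)$, it follows that $y_h\to y_*$ in $W^{1,1}$.

\smallskip\noindent
\emph{3) The cost.}
Let $h\le\varepsilon_*$. We substitute $\sigma=\varphi_h(s)$ in
$\int_I\L(\sigma,y_h,u_h)\,d\sigma$, whose integrand is measurable and at least
$-d$ a.e. Using \eqref{tag:shift}, \eqref{tag:close} and \eqref{tag:gain}, we get
\[\begin{aligned}
J_t(y_h,u_h)-J_t(y_*,u_*)
&=\int_\Delta\Big[\mu_h\L\Big(\varphi_h,y_*,\frac{u_*}{\mu_h}\Big)
-f(s,1)\Big]ds\\
&\le(r-q)h+h\int_\Delta\big(\kappa f(s,\mu_h)+A|u_*|+\mu_h\gamma\big)\,ds\\
&\le h\Big[r-q+\int_\Delta k+\kappa(r-q)h+\int_\Delta(\mu_h-1)\gamma\Big].
\end{aligned}\]
Thus $(y_h,u_h)$ is admissible, and by optimality the last bracket is
nonnegative for small $h$. Its last term tends to $0$ by dominated
convergence, because $0<\mu_h\le M$ and $\mu_h\to1$ in measure. Letting
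$h\to0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $c>c_\delta(B)$ accompany $\overline\nu$ in \eqref{tag:H}. By
\eqref{tag:lin},
\[\|u_*\|_1\le\frac{B+d(T-t)}\alpha\le\min\{R,\ (T-t)c_\delta(B)\}.\]
Hence $\int_Ik\le\Phi(B)$, and $\{|u_*|<c\}$ has positive measure. Moreover
$(1+|y_*|)'\le\theta|u_*|(1+|y_*|)$ a.e., so that
$1+|y_*|\le(1+|x|)e^{\theta R}\le1+K$.

Taking $\tau=s$ in \eqref{tag:two} gives
$-\infty<p_-(s)\le p_+(s)<+\infty$ for every $s\in I_1$. By \eqref{tag:P},
both $p_-(s)$ and $p_+(s)$ then belong to $\mathcal P(s,y_*(s),u_*(s))$.

Fix $\tau\in I_1$ with $|u_*(\tau)|<c$. By (ii) we can choose $\rho>0$ with
\[\dist_\chi((\tau,y_*(\tau),u_*(\tau)),\Dom(\L)^c)\ge\rho.\]
If $|u_*(s)|\ge\overline\nu$ for some $s\in I_1$, then \eqref{tag:H} and
\eqref{tag:two} give
\[p_+(s)+\Phi(B)<p_-(\tau)\le p_+(s)+\int_Ik\le p_+(s)+\Phi(B),\]
which is absurd. So $|u_*|<\overline\nu$ a.e., and
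$|y_*'|=|b(y_*)u_*|\le\theta(1+K)\overline\nu$ a.e.
\end{proof}

The Du Bois-Reymond condition was not needed above. In the form used in
\cite{BM}, it follows from the lemma by McShane's extension formula
\cite{McShane}.

\begin{corollary}[\textbf{Du Bois-Reymond condition}]
Under the assumptions of Lemma~\ref{lemma:main}, there is $p\in W^{1,1}(I)$
such that $p(s)\in\mathcal P(s,y_*(s),u_*(s))$ and $|p'(s)|\le k(s)$ a.e.
\end{corollary}
\begin{proof}
Set $p(s):=\inf_{\sigma\in I_1}\{p_+(\sigma)+|\int_\sigma^sk|\}$. On $I_1$ we
have $p\le p_+$ by taking $\sigma=s$, and $p\ge p_-$ by \eqref{tag:two}. Also
$p(s_1)\le p(s_2)+|\int_{s_1}^{s_2}k|$ for all $s_1,s_2\in I$, so $p$ is finite
and absolutely continuous, with $|p'|\le k$ a.e.
\end{proof}

\section{Effective domains that depend on time}\label{sect:example}
Read literally, Condition (S) only compares two points that both lie in
$\Dom(\L)$, and so says nothing on how the domain moves with time. The next
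example satisfies every hypothesis written in \cite[Theorem 4.1]{BM}, for each
choice of $\chi$, and has an unbounded optimal control. Thus (iii) cannot be
omitted from Theorem~\ref{th:main}, even for lower semicontinuous $\L$.

\begin{example}
Let $n=m=1$, $[t_0,T]=[0,1]$, $b\equiv1$ and $\mathcal U=\mathcal S=\R$. Define
\[u_*:=2^j\ \text{ on }\ ]8^{-j},8^{1-j}]\quad(j\ge1),\qquad
y_*(s):=\int_0^su_*,\]
so that $\int_0^1u_*^2=7$. Let $Z:=\{0\}\cup\{8^{-j}:j\ge0\}$. The functions
$w_\pm:=y_*\pm\dist(\cdot,Z)$ are increasing, since $u_*\ge2$. Put
\[\L(s,y,u):=\begin{cases}
u^2&\text{if }w_-(s)\le y\le w_+(s)\text{ or }u=0,\\
+\infty&\text{otherwise},\end{cases}\]
and let $g:=0$ at $y_*(1)$ and $g:=7$ elsewhere.

\emph{The hypotheses hold.}
The domain is closed, so $\L$ is lower semicontinuous, and $\L\ge|u|-1$. Each
section of the domain in $u$ is $\R$ or $\{0\}$. This gives (i), as well as
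the star-shapedness assumed in \cite{BM}. Constant arcs provide admissible
pairs for all initial data, as is also assumed there. For $s\notin Z$ the point
$(s,y_*(s),u_*(s))$ is interior to the domain, which gives (ii) for each
$\chi$. Condition (S) holds because the left side of \eqref{tag:S} vanishes.
Finally, $\mathcal P(s,y,u)=\{-u^2\}$ on the domain, so \eqref{tag:H} holds
whenever $\overline\nu^2>c^2+\Phi(B)$.

\emph{The pair $(y_*,u_*)$ is optimal for} (P$_{0,0}$).
Its cost is $7$. Let $(y,u)$ be admissible. If $y(1)\ne y_*(1)$, its cost is at
least $7$. Suppose that $y(1)=y_*(1)$. We have $y'=0$ a.e. on $\{y>w_+\}$ and
on $\{y<w_-\}$. Therefore $(y-w_+)^+$ is nonincreasing and vanishes at $0$,
while $(w_--y)^+$ is nondecreasing and vanishes at $1$. Hence
$w_-\le y\le w_+$, and $y=y_*$ on $Z$. Since $y_*$ is affine on each interval
$[8^{-j},8^{1-j}]$, Jensen's inequality gives
$\int_0^1u^2\ge\int_0^1u_*^2=7$.
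\end{example}

\end{document}
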